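# Multi-Stage Multi-Task Feature Learning with Optimal Adaptation to Feature Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task feature learning fits $m$ regressions on $d$ features, with $n$ samples each. Only $r$ features are relevant, and the $j$-th is used by $k_j$ tasks. Gong, Ye and Zhang showed that their multi-stage algorithm has $\ell_{2,1}$ error $O(m\sqrt{r/n})$ when every relevant row has $\ell_1$ norm at least of order $m\sqrt{\ln(dm)/n}$. We give a multi-stage convex algorithm that adapts to every $k_j$ separately, under a weaker design condition. If each relevant row has Euclidean norm at least of order $\sqrt{(k_j\ln(em/k_j)+\ln d)/n}$, it identifies the relevant features in $O(\ln(2mr))$ stages, and its error is
$$O\Big(\sqrt{\textstyle\sum_jk_j^2\ln(em/k_j)/n}\Big).$$
Only small coefficients incur the logarithm. We prove matching lower bounds for the error and for the selection threshold. We also bound the effect of rows below the threshold. Under the bipartite planted clique conjecture, such rows create a polynomial gap between efficient and unrestricted estimators.

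## 1 Introduction

Related prediction tasks often depend on overlapping sets of features, and learning them jointly can reveal features that no single task would detect. The overlap is rarely uniform. A few features may matter to all tasks while most matter to only one or two. This situation motivated the dirty model of Jalali et al. (2010) and the capped-$\ell_1,\ell_1$ algorithm MSMTFL of Gong, Ye and Zhang (2012). The main theorem for MSMTFL removes the logarithmic factor from the Lasso error bound. However, both its signal condition and its conclusion treat every relevant feature as if all $m$ tasks used it.

Other results address this only in part. The group Lasso bounds of Lounici et al. (2011) charge $m+\ln d$ to every feature. Work on double sparsity (Cai et al., 2022; Li et al., 2023; Zhang et al., 2024) gives minimax Frobenius rates in terms of the *average* number of tasks per feature. The closest result we know is that of Liu et al. (2025). They prove exact recovery and the oracle rate under a restricted isometry condition, assuming that every nonzero entry is large and that every relevant row exceeds a common threshold set by that average. Row selection and adaptation to row sparsity have also been studied in sequence models (Kolar et al., 2011; Abramovich and Grinshtein, 2013; Butucea et al., 2023), where an error in one row cannot spread to another.

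**Contributions**: We strengthen the theorem of Gong et al. (2012) in both its hypotheses and its conclusion. Each row needs only the signal appropriate to its own sharing number, and individual entries may be arbitrarily small. The factor $m\sqrt r$ in the error becomes $(\sum_jk_j^2)^{1/2}$, plus a necessary logarithmic charge for small entries. For bounded conditioning and fixed confidence, this is minimax optimal for every sharing profile and every design covered by the theorem. The algorithm is given neither $r$ nor any $k_j$. We also show that an exhaustive estimator needs no signal condition at all, up to logarithms, while efficient estimators need one under a standard hardness conjecture.

**Notations**: The rows and columns of $W\in\mathbb R^{d\times m}$ are $w^j$ and $w_i$. Following Gong et al. (2012),
$$\|W\|_{2,1}=\Big(\sum_j\|w^j\|_1^2\Big)^{1/2},\qquad \|W\|_{1,2}=\sum_j\|w^j\|,$$
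where $\|\cdot\|$ is the Euclidean norm. A set subscript keeps the indicated coordinates or rows and sets the others to zero. We write $|z|_{(1)}\ge|z|_{(2)}\ge\cdots$ for the sorted magnitudes of $z$, and $\mathbb N_m=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Organization**: Section 2 describes the algorithm. Sections 3 and 4 state its convergence and error guarantees, which Section 5 derives from five lemmas. Section 6 treats optimality and Section 7 concludes. The Appendix contains all remaining proofs.

## 2 The Proposed Formulation and the Optimization Algorithm

### 2.1 A Sorted Row Penalty

We observe $y_i=X_i\bar w_i+\delta_i$ for $i\in\mathbb N_m$, with fixed designs $X_i\in\mathbb R^{n\times d}$. We divide the responses by the noise level $\sigma$ and the designs by their largest column norm. From now on the noise level is one and **every column $x_{ij}$ of $X_i$ has norm at most one**. If the original columns have norm $\sqrt n$, all weights and errors are thus measured in units of $\sigma/\sqrt n$.

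Fix a failure probability $\eta\in(0,1)$ and put
$$L=\ln\frac{4d}\eta,\quad \lambda=\sqrt{8L},\quad \beta_k=\ln\frac{8m}k,\quad \omega_k=\sqrt{8\beta_k},\quad \Omega_k^2=\sum_{t\le k}\omega_t^2 .$$
Then $8k\beta_k\le\Omega_k^2\le8k(\beta_k+1)$. We read $0\cdot\beta_0$ as zero. For $z\in\mathbb R^m$ define a sorted norm and an *excess*:
$$\|z\|_\omega=\sum_t\omega_t|z|_{(t)},\qquad \mathrm{ex}(z)=\Big(\sum_t(|z|_{(t)}-\omega_t)_+^2\Big)^{1/2}.$$
Sorting is a contraction, so $\mathrm{ex}$ is 1-Lipschitz. The triangle and rearrangement inequalities give
$$\|z_J\|\le\Omega_{|J|}+\mathrm{ex}(z),\qquad \langle z,v\rangle\le\|v\|_\omega+\mathrm{ex}(z)\|v\|.\tag{1}$$

Given a set $T$ of rows released from the penalty and a level $\tau$, one stage solves the convex problem
$$\min_W\ \frac12\sum_i\|y_i-X_iw_i\|^2+\sum_{j\notin T}\Big((\tau+\lambda)\|w^j\|+\|w^j\|_\omega\Big).\tag{2}$$

### 2.2 Optimization Algorithm

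Let $\mathrm{Th}(z)$ keep the $\hat k$ entries of $z$ of largest magnitude, where $\hat k=\max\{t:|z|_{(t)}\ge2\omega_t\}$ and $\max\emptyset=0$. The algorithm uses the conditioning constant $\kappa$ of Assumption 2 below. The tuning of MSMTFL requires the corresponding constant.

**Algorithm 1.** Let $\tau_1$ be the smallest number $4\lambda2^{t/2}$, with $t$ an integer, that is at least $32(\lambda+\Omega_m)$. Put $\tau_\ell=\max\{2^{(1-\ell)/2}\tau_1,\,4\lambda\}$ and $T^{(0)}=\emptyset$. For $\ell=1,2,\dots$:

1. Let $\tilde W^{(\ell)}$, with rows $\tilde w^j$, be any solution of (2) for $T=T^{(\ell-1)}$ and $\tau=\tau_\ell$.
2. Set $T^{(\ell)}=\{j:\mathrm{ex}(\tilde w^j/\sqrt\kappa)>\sqrt\kappa(\lambda+5\tau_\ell)\}$.
3. Output $\hat W^{(\ell)}$, with rows $\sqrt\kappa\,\mathrm{Th}(\tilde w^j/\sqrt\kappa)$.

### 2.3 Discussions

A released row carries noise in all $m$ coordinates, so its norm cannot reveal whether it also carries a sparse signal. Step 2 therefore measures only the excess over the typical order statistics of noise. The level $\tau_\ell$ starts high so that widely shared rows, which are the most expensive to penalize, are released first.

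Several ingredients are borrowed. Releasing large coefficients in stages is the method of Zhang (2010, 2013) and Gong et al. (2012). The sorted norm is SLOPE (Bogdan et al., 2015), which Li et al. (2023) studied together with a group penalty. Geometrically decreasing levels appear in Xiao and Zhang (2013) and Ndaoud (2020). The operator $\mathrm{Th}$ is a version of the step-up rule of Abramovich et al. (2006). Our contribution is the release rule and an analysis that adapts to all rows at once under correlated designs.

## 3 Convergence and Reproducibility Analysis

Let $S$ be the set of nonzero rows of $\bar W$, let $r=|S|\ge1$, and let $k_j=\|\bar w^j\|_0$.

**Assumption 1.** The noise entries are independent, and each entry $\delta$ satisfies $\mathbb Ee^{t\delta}\le e^{t^2/2}$ for all $t\in\mathbb R$.

**Assumption 2.** There is $\kappa\ge1$ such that, for all $i$, all $v\in\mathbb R^d$ and all $|H|\le2r$,
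$$\|v_H\|\le\sqrt\kappa\,\|X_iv\|+\|v_{H^c}\|_1/\sqrt{8r}.$$

Assumption 1 is the noise model of Gong et al. (2012). Assumption 2 is a robust null space property (Foucart and Rauhut, 2013). Proposition 3 derives it from their sparse eigenvalue condition.

**Definition.** For $j\in S$ put
$$b_j=\lambda+\Omega_{k_j}\asymp\sqrt{k_j\ln(em/k_j)+\ln(d/\eta)}.$$
Row $j\in S$ is *weak* if $\|\bar w^j\|<60\kappa b_j$. An entry is *small* if $0<|\bar w_{ji}|<4\sqrt\kappa\,\omega_{k_j}$. Let $k_j'$ be the number of small entries in row $j$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and no row is weak. With probability at least $1-\eta$, for all $\ell\ge12+\log_2(mr)$, we have $T^{(\ell-1)}=S$, and $\tilde W^{(\ell)}$ is the unique least squares estimator supported on the rows $S$.*

The algorithm thus becomes stationary after finitely many stages. Its final output does not depend on which minimizers were chosen along the way.

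## 4 Parameter Estimation Error Bound

Put $L_0=\ln(4/\eta)$, $\varphi(t)=t\min\{t,m\}$, and
$$R^2=\sum_{j\in S}\big(k_j^2+k_j'^{\,2}\beta_{k_j}\big),\qquad D=\sum_{j\text{ weak}}b_j^2,\qquad E_\ell^2=2^{-\ell}r(m+L)+D.$$

**Theorem 2 (main result).** *Let Assumptions 1 and 2 hold. With probability at least $1-\eta$, every stage $\ell$ with $1024D\le r\tau_\ell^2$ satisfies*
$$\|\hat W^{(\ell)}-\bar W\|_{2,1}\le C\sqrt{\kappa\big(R^2+\varphi(L_0)\big)}+C\kappa\sqrt m\,E_\ell,\tag{3}$$
$$\|\hat W^{(\ell)}-\bar W\|_F^2\le C\kappa\Big(\sum_{j\in S}(k_j+k_j'\beta_{k_j})+L_0\Big)+C\kappa^2E_\ell^2.\tag{4}$$
*If no row is weak, all stages qualify, and for $\ell\ge12+\log_2(mr)$ both bounds hold with $E_\ell$ replaced by zero.*

To compare with Gong et al. (2012), let $\rho_i^+(k)$ and $\rho_i^-(k)$ be the largest and smallest values of $\|X_iv\|^2$ over $k$-sparse unit vectors. In our units, their theorem assumes the following for some integer $s\ge r$ with $2r+2s\le d$, where $\kappa=1/\min_i\rho_i^-(2r+s)$:
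$$\frac{\rho_i^+(s)}{\rho_i^-(2r+2s)}\le1+\frac s{2r}\quad(i\in\mathbb N_m),\tag{5}$$
$$\|\bar w^j\|_1\ge264\,\kappa m\sqrt{2\ln(2dm/\eta)}\quad(j\in S).\tag{6}$$
With the smallest permitted tuning parameters, their error bound has order
$$\kappa m\Big(0.8^{\ell/2}\sqrt{r\ln(2dm/\eta)}+\sqrt{\max_i\rho_i^+(r)\,(r+L_0)}\Big).\tag{7}$$

**Proposition 3.** *Condition (5) implies Assumption 2 with this $\kappa$. If (6) also holds, no row is weak.*

**Remark 1.** Theorem 2 therefore applies whenever their theorem does. Since $R\le Cm\sqrt r$, bound (3) is then at most a constant times (7). If the $k_j$ are bounded, and $\kappa,\eta$ are fixed, the required signal falls from $m\sqrt{\ln(dm)}$ to $\sqrt{\ln(dm)}$. The error falls from $m\sqrt r$ to at most $\sqrt{r\ln(em)}$. This error rate persists if $r/m^2$ of the rows are shared by all tasks. Even an oracle Frobenius bound, combined with $\|\cdot\|_{2,1}\le\sqrt m\|\cdot\|_F$, gives only $\sqrt{mr}$ in that case.

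**Remark 2.** Let $\bar k$ be the average of the $k_j$ over $S$. The conditions of Liu et al. (2025, Eq. (13)) read
$$\min_{\bar w_{ji}\ne0}\bar w_{ji}^2\gtrsim\frac{\ln d}{\bar k}+\ln(rm),\qquad \min_{j\in S}\|\bar w^j\|^2\gtrsim\ln d+\bar k\ln(rm).$$
For fixed $\kappa,\eta$ and suitable constants, they imply that no row is weak and no entry is small. Bound (4) then gives their oracle rate $\sum_jk_j$. Our conditions can be polynomially weaker. If half of the rows are fully shared, they require squared norm $\ln d+m\ln(rm)$ of a feature used by one task, while we require $\ln(dm)$. Theorem 1 also needs no entrywise condition. Their necessity results concern recovery of the entrywise support, which we do not claim.

**Remark 3.** Stage 1 always satisfies $1024D\le r\tau_1^2$. If some stage $\ell$ is the last to qualify, then $E_\ell^2\le CD$. Hence, for every $\bar W$, some stage achieves (3) with last term $C\kappa\sqrt{mD}$. Locating that stage requires a bound on $D/r$.

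## 5 Proof Outline of Theorems 1 and 2

We state five lemmas, proved in Appendix A, and then deduce both theorems.

Consider any $T$ such that $H=T\cup S$ has at most $2r$ elements, and let $q=|T\triangle S|$. Let $X_{iT}$ consist of the columns of $X_i$ in $T$, and let $P_i$ project onto the orthogonal complement of their span. Define vectors $a_{ij}$ as follows:

- for $j\notin T$, $a_{ij}=P_ix_{ij}$;
- for $j\in T$, $a_{ij}$ is the corresponding column of $X_{iT}(X_{iT}^\top X_{iT})^{-1}/\sqrt\kappa$.

The last matrix has operator norm at most one by Assumption 2, so $\|a_{ij}\|\le1$ for all $j$. Let $\Xi$ have rows $\xi^j=(\langle a_{ij},\delta_i\rangle)_i$ for $j\in T$ and zero rows elsewhere. Then $\sqrt\kappa\,\Xi$ is the least squares noise on $T$. Write $\delta=(\delta_1,\dots,\delta_m)$.

**Lemma 4.** *With probability at least $1-\eta/2$, for every such $T$ there is a decomposition $\delta=\delta'+\delta''$ with $\|\delta''\|\le\lambda\sqrt q$ for which all rows $z^j=(\langle a_{ij},\delta_i'\rangle)_i$ satisfy $\mathrm{ex}(z^j)\le\lambda$.*

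A wrongly classified row thus costs $\lambda^2$, although it carries $m$ free parameters. Splitting the noise between the penalty and the prediction error is an idea of Bellec et al. (2018). Our proof is elementary and uniform in $T$.

Call $(T,\tau,\nu)$ *controlled* if $\tau\ge4\lambda$, $0<\nu\le r$, and
$$|T\setminus S|\le\nu,\qquad\sum_{j\in S\setminus T}(\tau+2b_j)^2\le\Psi^2:=2\nu\tau^2.$$
In that case $|H|\le2r$. Since $\tau+2b_j\ge6\lambda$, we also have
$$\lambda^2q\le\Psi^2/36+\Psi^2/32\le\Psi^2/16.\tag{8}$$

**Lemma 5.** *On the event of Lemma 4, let $(T,\tau,\nu)$ be controlled, let $\tilde W$ solve (2), and put $\Delta=\tilde W-\bar W-\sqrt\kappa\,\Xi$. Then*
$$\|\Delta_H\|_F\le\tfrac{81}{64}\kappa\Psi,\qquad\|\Delta_{H^c}\|_{1,2}\le\tfrac{25}{16}\kappa\tau\nu,\qquad\|\Delta\|_F\le C\kappa\Psi.$$

The next lemma shows that control passes from one stage to the next.

**Lemma 6.** *In the setting of Lemma 5, let $T'$ be the set produced by Step 2.*

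*(a) If $\nu=r$, $\tau'=\tau/\sqrt2\ge4\lambda$ and $1024D\le r\tau'^2$, then $(T',\tau',r)$ is controlled.*

*(b) If $\tau=4\lambda$ and $1024D\le r\tau^2$, then $(T',\tau,\max\{\nu/2,\,36D/\tau^2\})$ is controlled.*

The last two lemmas concern Step 3. Let $J_j$ be the support of $\bar w^j$, and put
$$\epsilon_j=\max_{I\subseteq\mathbb N_m}\big(\|\xi^j_{J_j\cup I}\|^2-2k_j-4|I|\beta_{|I|}\big)_+.$$

**Lemma 7.** *With probability at least $1-\eta/2$, for every $T$ with $|T\cup S|\le2r$,*
$$\sum_j\epsilon_j\le C(r+L_0+Lq),\qquad\sum_j\varphi(\epsilon_j)\le C\big(r+\varphi(L_0)+mLq\big).$$

**Lemma 8.** *Let $\mu\in\mathbb R^m$ have support $J$ of size $k\ge0$, with $k'$ nonzero entries of magnitude below $4\omega_k$. Suppose that $\gamma\ge0$ and $\|g_{J\cup I}\|^2\le4k+8|I|\beta_{|I|}+\gamma$ for all $I$. Then*
$$\|\mathrm{Th}(\mu+g)-\mu\|^2\le C(k+k'\beta_k+\gamma),$$
$$\|\mathrm{Th}(\mu+g)-\mu\|_1^2\le C\big(k^2+k'^2\beta_k+\varphi(\gamma)\big).$$

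### 5.1 Proof of Theorems 1 and 2

Work on the events of Lemmas 4 and 7. The qualifying stages form an initial segment. For these stages set
$$\nu_\ell=\max\{2^{1-\ell}r\tau_1^2,\ 36D\}/\tau_\ell^2.$$
The triple $(\emptyset,\tau_1,r)$ is controlled because $2b_j\le\tau_1/16$. Apply Lemma 6(a) until $\tau_\ell$ reaches $4\lambda$, and Lemma 6(b) afterwards. By induction, $(T^{(\ell-1)},\tau_\ell,\nu_\ell)$ is controlled.

Since $\Omega_m\le5\sqrt m$ and $\lambda^2\ge8\ln4$,
$$\tau_1^2\le2048(\lambda+5\sqrt m)^2<2^{14}m\lambda^2.$$
The first inequality gives $\nu_\ell\tau_\ell^2\le CE_\ell^2$. By (8) and Lemma 5,
$$Lq\le CE_\ell^2,\qquad\|\Delta\|_F^2\le C\kappa^2E_\ell^2.$$

For each row, apply Lemma 8 with
$$\mu=\bar w^j/\sqrt\kappa,\qquad g=\xi^j+\Delta^j/\sqrt\kappa,\qquad\gamma=2\epsilon_j+2\|\Delta^j\|^2/\kappa.$$
Here $\varphi(\gamma)\le16\varphi(\epsilon_j)+16m\|\Delta^j\|^2/\kappa$. Sum over $j$, multiply by $\kappa$, and use Lemma 7 and $r\le\sum_jk_j$. This proves (3) and (4).

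Finally, suppose that $D=0$ and $\ell\ge12+\log_2(mr)$. Then $2^{1-\ell}r\tau_1^2<8\lambda^2$, so $\tau_\ell=4\lambda$ and $\nu_\ell<1/2$. Control now forces $T^{(\ell-1)}=S$, so $q=0$. The triple $(S,\tau_\ell,\nu)$ is controlled for every $\nu\in(0,r]$, so Lemma 5 gives $\Delta=0$. This proves Theorem 1 and removes $E_\ell$ from (3) and (4). ∎

## 6 Optimality of the Bounds

The results of this section are proved in Appendix B.

### 6.1 Statistical Lower Bounds

A row in $S$ that is not weak has $k_j'<k_j$. The next theorem therefore covers every profile without weak rows.

**Theorem 9.** *Take any designs with column norms at most one, and standard Gaussian noise. Fix $S$ and integers $0\le k_j'<k_j\le m$ for $j\in S$. For every estimator there is a $\bar W$ with row support $S$ and no weak row, having $k_j$ nonzero and at most $k_j'$ small entries in row $j$, such that*
$$\Pr\big(\|\hat W-\bar W\|_{2,1}\ge cR\big)\ge1/32.$$

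**Theorem 10.** *Let $X_i=I_d$, $d\ge4$ and $1\le k\le m$. Every estimator of $S$ fails with probability at least $1/5$ for some noise satisfying Assumption 1 and some $\bar W$ that is zero or has one nonzero row. That row has at most $k$ nonzero entries and squared norm at least $c(k\beta_k+\ln d)$.*

For fixed $\kappa$ and $\eta$, neither the final error in Theorem 2 nor the signal level in Theorem 1 can therefore be improved in order. Theorem 10 uses the generality of Assumption 1. With Gaussian noise of known variance, dense rows can be selected at a lower level in the sequence model (Butucea et al., 2023).

### 6.2 The Cost of Weak Rows

Without limits on computation, weak rows cost only logarithmic factors.

**Theorem 11.** *Let Assumptions 1 and 2 hold, and let $r$ and $R_0=(\sum_jk_j^2)^{1/2}$ be known. There is an estimator such that, with probability at least $1-\eta$ and with no signal condition,*
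$$\|\hat W-\bar W\|_{2,1}\le9\kappa R_0\sqrt{\ln(12dm/\eta)\ln(2er)}.$$

For efficient estimators we use a special case of the bipartite planted clique conjecture (Brennan and Bresler, 2020).

**Hypothesis BPC.** Let $A$ be an $m^3\times m^{11}$ matrix of independent uniform signs. Under the alternative, a uniformly chosen $m\times m^5$ submatrix is overwritten with $+1$. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $m$.

Fix $\eta=1/4$ and $\kappa=5$. Let $\mathcal C_m$ consist of the instances with $n=d=m^3+m^{11}$ such that:

- Assumptions 1 and 2 hold, and (5) holds with $s=r$;
- $S$ consists of $m^3$ fully shared rows that are not weak and $m^5$ rows with $k_j=1$.

**Theorem 12.** *Under Hypothesis BPC, no polynomial-time estimator achieves $\|\hat W-\bar W\|_{2,1}\le m^3/\ln^2m$ with probability at least $3/4$ throughout $\mathcal C_m$ for all large $m$.*

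On $\mathcal C_m$, Theorem 11 gives error $O(m^{5/2}\ln m)$. Algorithm 1, stopped as in Remark 3, gives $O(m^3\sqrt{\ln m})$. Conditionally on BPC, the term $\sqrt{mD}$ in (3) is therefore unavoidable on this class for efficient estimators, up to logarithms.

## 7 Conclusions

Under the assumptions used for MSMTFL, and under weaker ones, a logarithmic number of convex programs suffices to treat each feature according to its own sharing number. The resulting selection threshold and $\ell_{2,1}$ error are optimal in order for bounded $\kappa$. We have not determined the optimal dependence on $\kappa$, or whether the logarithms in Theorem 11 can be reduced. A data-driven stopping rule in the presence of many weak rows also remains open.

## Appendix

We use the following bound, obtained by the argument of Hsu et al. (2012). Let $B$ have operator norm at most one and let $g$ be an independent standard Gaussian vector. Assumption 1 gives
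$$\mathbb Ee^{\|B\delta\|^2/4}=\mathbb Ee^{\langle g,B\delta\rangle/\sqrt2}\le\mathbb Ee^{\|B^\top g\|^2/4}\le2^{\operatorname{rank}(B)/2}.\tag{9}$$
We also use two counting bounds:
$$\sum_{\emptyset\ne I\subseteq\mathbb N_m}2^{|I|/2}e^{-|I|\beta_{|I|}}\le\sum_{k\ge1}\Big(\frac{\sqrt2e}8\Big)^k\le1,\qquad\sum_Te^{-L|T\triangle S|}\le e^{\eta/4}.\tag{10}$$

## A. Proofs of Proposition 3 and Lemmas 4 to 8

### A.1 Proof of Proposition 3

The first part follows the block argument of Zhang (2010). Fix $i$, $H$ and $v$. Split $H^c$ into blocks $J_1,J_2,\dots$ of size $s$ (the last may be smaller), in decreasing order of $|v_j|$. Then $\sum_{t\ge2}\|v_{J_t}\|\le\|v_{H^c}\|_1/\sqrt s$.

Put $I=H\cup J_1$. We may assume $v_I\ne0$. Let $a=v_I/\|v_I\|$, $\alpha=\|X_ia\|^2\ge1/\kappa$ and $\rho=\rho_i^-(2r+2s)$. For a unit vector $a'$ supported on a later block, the Gram matrix of $X_ia$ and $X_ia'$ dominates $\rho I_2$. Hence
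$$\langle X_ia,X_ia'\rangle^2\le(\alpha-\rho)(\rho_i^+(s)-\rho)\le\frac{\alpha^2}{4\rho}(\rho_i^+(s)-\rho)\le\frac{\alpha^2s}{8r}.$$
It follows that
$$\sqrt\alpha\,\|X_iv\|\ge\langle X_ia,X_iv\rangle\ge\alpha\big(\|v_I\|-\|v_{H^c}\|_1/\sqrt{8r}\big),$$
which gives Assumption 2.

For the second part, put $\Lambda=\ln(2dm/\eta)$. As $d\ge4$, we have $\beta_k\le\Lambda$ and $L\le4\Lambda/3$. Thus $b_j\le2.16\sqrt{8m\Lambda}$. By (6),
$$\|\bar w^j\|\ge\|\bar w^j\|_1/\sqrt m\ge132\kappa\sqrt{8m\Lambda}\ge60\kappa b_j.\qquad∎$$

### A.2 Proof of Lemma 4

For $\mathcal E\subseteq\mathbb N_d\times\mathbb N_m$ with $n_j$ elements in row $j$, let
$$\mathrm{cost}(\mathcal E)=\sum_{j:n_j>0}(n_j\beta_{n_j}+L).$$
This is subadditive under unions because $\beta_k$ decreases in $k$. Given $T$, let $\Pi_{\mathcal E}$ project each $\delta_i$ onto the span of $\{a_{ij}:(j,i)\in\mathcal E\}$. By (9), (10) and Markov's inequality,
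$$\|\Pi_{\mathcal E}\delta\|^2\le4\,\mathrm{cost}(\mathcal E)+4Lq\quad\text{for all }T,\mathcal E,$$
except with probability at most $e^{\eta/4}\big((1+e^{-L})^d-1\big)\le e^{\eta/4}(e^{\eta/4}-1)\le\eta/2$.

Choose $\mathcal E$ to maximize $\|\Pi_{\mathcal E}\delta\|^2-8\,\mathrm{cost}(\mathcal E)$, and put $\delta''=\Pi_{\mathcal E}\delta$. Comparison with the empty set gives $8\,\mathrm{cost}(\mathcal E)\le\|\delta''\|^2$. Hence $\|\delta''\|^2\le8Lq=\lambda^2q$.

Adding $\{j\}\times I$ to $\mathcal E$ increases the squared projection by at least $\|z^j_I\|^2$, because the added vectors lie in different tasks and have norm at most one. By maximality,
$$\sum_{t\le k}|z^j|_{(t)}^2\le8(k\beta_k+L)=k\omega_k^2+\lambda^2\quad\text{for all }k.$$
If $\mathrm{ex}(z^j)>0$, let $k$ be the largest index with $|z^j|_{(k)}>\omega_k$. Then
$$\mathrm{ex}(z^j)^2\le\sum_{t\le k}(|z^j|_{(t)}-\omega_k)^2\le\sum_{t\le k}\big(|z^j|_{(t)}^2-\omega_k^2\big)\le\lambda^2.\qquad∎$$

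### A.3 Proof of Lemma 5

We need an inequality from Bellec et al. (2018): for $k$-sparse $\mu$,
$$\|\mu\|_\omega-\|\mu+v\|_\omega+\|v\|_\omega\le2\Omega_k\|v\|.\tag{11}$$
To verify it, assign the first $k$ weights to the support of $\mu$ in decreasing order of $|\mu_i|$. Assign the remaining weights to the other coordinates in decreasing order of $|v_i|$. This gives
$$\|\mu+v\|_\omega\ge\|\mu\|_\omega-\sum_{t\le k}\omega_t|v|_{(t)}+\sum_{t>k}\omega_t|v|_{(t)},$$
and Cauchy–Schwarz yields (11).

Put $p^2=\sum_i\|X_i\Delta_i\|^2$, $h=\|\Delta_H\|_F$ and $u=\|\Delta_{H^c}\|_{1,2}$. Let $\mathrm{pen}$ be the penalty in (2). The matrix $\bar W+\sqrt\kappa\,\Xi$ has residuals $P_i\delta_i$ and the same penalty as $\bar W$. First-order optimality of $\tilde W$ gives
$$p^2\le\sum_i\langle P_i\delta_i,X_i\Delta_i\rangle+\mathrm{pen}(\bar W)-\mathrm{pen}(\tilde W).$$
By Lemma 4, (1) and (8), the sum is at most
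$$\Psi p/4+\sum_{j\notin T}\big(\lambda\|\Delta^j\|+\|\Delta^j\|_\omega\big).$$
Combined with the penalty, a row outside $H$ contributes $-\tau\|\Delta^j\|$. By (11), a row in $S\setminus T$ contributes at most $(\tau+2b_j)\|\Delta^j\|$. Control and Cauchy–Schwarz give
$$p^2+\tau u\le\Psi p/4+\Psi h.$$

Apply Assumption 2 to each task and use Minkowski's inequality. Since $\nu\le r$,
$$h\le\sqrt\kappa\,p+u/\sqrt{8r}\le\sqrt\kappa\,p+\tau u/(2\Psi).$$
Write $p=t\sqrt\kappa\,\Psi$. The last two displays imply
$$\tau u/2\le\kappa\Psi^2\,t(5/4-t),\qquad h\le\kappa\Psi\,t(9/4-t).$$
Thus $t\le5/4$, and maximizing the two quadratics gives the first two claims.

It follows that $\|\Delta\|_{1,2}\le\sqrt{2r}\,h+u\le C\kappa\Psi\sqrt r$. Let $H'$ index the $\min\{2r,d\}$ rows of $\Delta$ of largest norm. The other rows have Frobenius norm at most $\|\Delta\|_{1,2}/\sqrt{2r}$. Assumption 2 gives $\|\Delta_{H'}\|_F\le\sqrt\kappa\,p+\|\Delta\|_{1,2}/\sqrt{8r}$. This proves the third claim. ∎

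### A.4 Proof of Lemma 6

With $z^j$ from Lemma 4, write
$$\tilde w^j=\bar w^j+\sqrt\kappa\,z^j\mathbf 1\{j\in T\}+e^j.$$
Then $e^j=\Delta^j$ outside $T$. Also $\sum_{j\in T}\|\xi^j-z^j\|^2\le\|\delta''\|^2\le\Psi^2/16$. Lemma 5 gives
$$\sum_{j\in H}\|e^j\|^2\le\big(\tfrac{97}{64}\kappa\Psi\big)^2\le4.6\,\kappa^2\tau^2\nu,\qquad\sum_{j\notin H}\|e^j\|\le\tfrac{25}{16}\kappa\tau\nu.\tag{12}$$

If $j\in T'\setminus S$, the Lipschitz property and $\mathrm{ex}(z^j)\le\lambda$ force $\|e^j\|>5\kappa\tau$. Hence
$$|T'\setminus S|\le(4.6/25+5/16)\nu\le\nu/2.$$
If $j\in S\setminus T'$, apply (1) to $\tilde w^j/\sqrt\kappa$ and $z^j$ on the set $J_j$. This gives $\|\bar w^j\|\le2\kappa b_j+5\kappa\tau+\|e^j\|$. When the row is not weak, we obtain
$$58b_j\le5\tau+\|e^j\|/\kappa.\tag{13}$$

(a) By (12), (13) and the triangle inequality,
$$\Big(\sum_{j\in S\setminus T'}(\tau'+2b_j)^2\Big)^{1/2}\le\tau'\sqrt r+2\sqrt D+\frac{5+2.15}{29}\tau\sqrt r.$$
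The right side is at most $(1+0.0625+0.349)\tau'\sqrt r\le\tau'\sqrt{2r}$.

(b) Now $\tau\le4b_j$, so $\tau+2b_j\le6b_j$, and (13) gives $38b_j\le\|e^j\|/\kappa$. Therefore
$$\sum_{j\in S\setminus T'}(\tau+2b_j)^2\le\frac{4.6}{36}\nu\tau^2+36D\le2\tau^2\max\{\nu/2,\,36D/\tau^2\}.\qquad∎$$

### A.5 Proof of Lemma 7

Fix $T$ and note that $\epsilon_j=0$ outside $H$. Let $G\subseteq H$. Bound $\exp(\sum_{j\in G}\epsilon_j/4)$ by a sum over the subsets of $G$ on which the positive parts are active, and over the choices of $I$ in those rows. Each term involves a subvector of $\Xi$, which is the image of $\delta$ under a contraction. By (9) and (10), each active row contributes a factor of at most
$$2^{k_j/2}e^{-k_j/2}\sum_I2^{|I|/2}e^{-|I|\beta_{|I|}}\le2.$$
Hence $\mathbb E\exp(\sum_{j\in G}\epsilon_j/4)\le3^{|G|}$.

Put $x=L_0+Lq$. A union bound shows that, for all $T$ and all nonempty $G\subseteq H$,
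$$\sum_{j\in G}\epsilon_j\le4x+4|G|\ln(36r/|G|),$$
except with probability at most $(\eta/4)e^{\eta/4}\sum_{t\ge1}(e/6)^t\le\eta/2$.

Sort the $\epsilon_j$, $j\in H$, in decreasing order. Let $t$ be the largest index with $\epsilon_{(t)}>8\ln(36r/t)$, or zero if there is none. The sum $\Sigma$ of the first $t$ values satisfies $\Sigma\le4x+\Sigma/2$, so $\Sigma\le8x$. These values contribute at most $\varphi(8x)\le C(\varphi(L_0)+mLq)$ to the second sum. The remaining values contribute at most $\sum_{t'\le2r}64\ln^2(36r/t')\le Cr$ to either sum. ∎

### A.6 Proof of Lemma 8

Put $z=\mu+g$. Let $I$ be the set of retained coordinates outside $J$, and let $f=|I|$. If $f>0$, then $\hat k\le k+f$, so
$$32f\beta_{k+f}\le\|g_{J\cup I}\|^2\le4k+8f\beta_f+\gamma\le12k+8f\beta_{k+f}+\gamma.$$
Thus $f\le k+\gamma$ and $\|g_{J\cup I}\|^2\le C(k+\gamma)$. Both statements also hold if $f=0$. On the retained coordinates, the squared Euclidean error and the $\ell_1$ error are therefore both at most $C(k+\gamma)$.

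Let $O\subseteq J$ be the discarded part of the support, and suppose $o=|O|>0$. Its entries have distinct ranks larger than $\hat k\ge k-o$. Hence
$$\|z_O\|^2\le32\sum_{t=k-o+1}^k\beta_t\le32(o\beta_k+k),$$
and $\|\mu_O\|^2\le2\|z_O\|^2+2\|g_J\|^2\le64o\beta_k+72k+2\gamma$. The definition of $k'$ gives $128\beta_k(o-k')\le\|\mu_O\|^2$. Combining the two,
$$\|\mu_O\|^2\le128k'\beta_k+144k+4\gamma.$$
This proves the Euclidean bound. Moreover,
$$\|\mu_O\|_1\le4\omega_kk'+\frac{\|\mu_O\|^2}{4\omega_k}\le C\big(k'\sqrt{\beta_k}+k+\gamma\big),$$
which proves the $\ell_1$ bound when $\gamma\le m$. When $\gamma>m$, use the Euclidean bound with $k\beta_k\le m\ln8$ and $\|\cdot\|_1^2\le m\|\cdot\|^2$. ∎

## B. Proofs of Theorems 9 to 12

We use the following consequence of Fano's inequality. Suppose that an entry of size $\frac12\sqrt{\ln N}$ is placed uniformly in one of $N\ge4$ positions, all other coefficients are known, and the noise is standard Gaussian. Each hypothesis has Kullback–Leibler divergence at most $(\ln N)/8$ from the model without that entry. Every rule therefore misidentifies the position with probability at least
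$$1-\tfrac18-\tfrac{\ln2}{\ln N}\ge\tfrac38.\tag{14}$$

### B.1 Proof of Theorem 9

Let $M$ be so large that an entry of size at least $M$ is not small and prevents its row from being weak. Build each row from independent *cells* in one of two ways.

- Take $k_j$ cells, each a single entry uniform on $\{M,M+1\}$. Put $s_j=k_j/2$.
- If $N=\lfloor m/k_j\rfloor\ge4$, fix $k_j-k_j'$ entries at $M$. Take $k_j'$ disjoint cells of $N$ other positions, and place one entry $\frac12\sqrt{\ln N}$ uniformly in each. Put $s_j=\frac12k_j'\sqrt{\ln N}$.

Choose the available construction with the larger $s_j$. Then $\sum_js_j^2\ge cR^2$.

Decode each cell from $\hat W$ by taking the nearest possible value in $\ell_1$. Even given all other cells, this fails with probability at least $1/4$. For the first construction this is the testing error between two Gaussians whose means are at distance at most one. For the second it is (14).

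Let $V_j$ be the fraction of wrongly decoded cells in row $j$. Then $\|\hat w^j-\bar w^j\|_1\ge s_jV_j$ and $\mathbb EV_j^2\ge1/16$. The ratio $\sum_js_j^2V_j^2/\sum_js_j^2$ lies in $[0,1]$ and has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32$. Some $\bar W$ in the support of the prior attains this probability. ∎

### B.2 Proof of Theorem 10

If $\ln d\ge k\beta_k$, apply (14) to one entry placed in one of the $d$ rows.

Otherwise we hide the signal in the noise, a device also used by Comminges et al. (2021). Put $k_0=k$ if $k\ge16$ and $k_0=1$ if not, and let $\pi=k_0/(2m)$. Let $Z\in\mathbb R^m$ have independent entries equal to $\pm\sqrt{\ln(1/\pi)}$ with probability $\pi/2$ each, and zero otherwise. Their even moments satisfy $\pi\ln^t(1/\pi)\le t!\le(2t-1)!!$, so Assumption 1 holds.

The event $G=\{k_0/4\le\|Z\|_0\le k_0\}$ has probability at least $1/4$. This follows from Chebyshev's inequality if $k_0\ge16$, and by direct computation if $k_0=1$. On $G$ we have $\|Z\|^2\ge ck\beta_k$.

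Let $Q_0$ be the law of the data when $\bar W=0$ and the only noise is $Z$ in the first row. Let $Q_1$ be the law when there is no noise and the first row of $\bar W$ is $Z$ conditioned on $G$. Then $Q_0\ge Q_1/4$. An error probability below $1/5$ under $Q_1$ forces one above $1/5$ under $Q_0$. ∎

### B.3 Proof of Theorem 11

We use contrast vectors in the manner of Juditsky and Nemirovski (2011). For $2r$-sparse $u$, Assumption 2 gives
$$\langle u,v\rangle\le\|u\|\big(\sqrt\kappa\|X_iv\|+\|v\|_1/\sqrt{8r}\big)\quad\text{for all }v.$$
By convex separation there is a vector $h_i(u)$ with
$$\|h_i(u)\|\le\sqrt\kappa\|u\|,\qquad\|u-X_i^\top h_i(u)\|_\infty\le\|u\|/\sqrt{8r}.$$

Put $\Lambda=\ln(12dm/\eta)$. Let $\hat W$ be any matrix with at most $r$ nonzero rows and $\sum_j\|\hat w^j\|_0^2\le R_0^2$ that satisfies
$$\max_i\|X_i^\top(y_i-X_i\hat w_i)\|_\infty\le\sqrt{2\Lambda},\qquad\Big|\sum_i\langle h_i(u_i),y_i-X_i\hat w_i\rangle\Big|\le\|U\|_0\sqrt{2\kappa\Lambda}$$
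for all $U\in\{0,\pm1\}^{d\times m}$ with at most $2r$ nonzero rows. Output zero if there is no such matrix. At most $(2dm)^N$ matrices $U$ have $N$ nonzero entries, and for each of them $\sum_i\|h_i(u_i)\|^2\le\kappa N$. Thus $\bar W$ is feasible except with probability at most $\eta/6+2\sum_{N\ge1}(\eta/6)^N\le\eta$.

On this event $\Delta=\hat W-\bar W$ has at most $2r$ nonzero rows, and any $t$ rows contain at most $2R_0\sqrt t$ nonzero entries. Assumption 2 and the first constraint give
$$\|\Delta\|_F^2\le\kappa\sum_i\|X_i\Delta_i\|^2\le2\kappa\sqrt{2\Lambda}\sum_j\|\Delta^j\|_1.$$
Cauchy–Schwarz then yields $\sum_j\|\Delta^j\|_1\le8\kappa R_0\sqrt{r\Lambda}$.

Let $\alpha_t$ be the $t$-th largest row $\ell_1$ norm of $\Delta$. Let $U$ be the sign pattern of $\Delta$ on the $t$ largest rows, so that $\|u_i\|\le\sqrt t$. The second constraint gives
$$t\alpha_t\le\langle U,\Delta\rangle\le4R_0\sqrt{2\kappa\Lambda t}+\sqrt{\frac t{8r}}\cdot8\kappa R_0\sqrt{r\Lambda}\le9\kappa R_0\sqrt{\Lambda t}.$$
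Summing $\alpha_t^2$ over $t\le2r$ completes the proof. ∎

### B.4 Proof of Theorem 12

Suppose that such an estimator exists. Given $A$, draw independent signs $\varepsilon\in\{\pm1\}^{m^{11}}$ and split the columns into $m$ equal blocks $G_1,\dots,G_m$. Put $Z=\lceil m^{5/2}\ln m\rceil$ and $B=A\operatorname{diag}(\varepsilon)/Z$. Let $B_i$ be $B$ with the columns outside $G_i$ set to zero. Run the estimator on
$$X_i\binom uv=\frac12\binom{u+B_iv}{v},\qquad y_i=\frac12\binom{m^5\mathbf 1}{\varepsilon_{G_i}}.$$

*The planted instance lies in $\mathcal C_m$.* Let $K_1$ and $K_2$ be the planted rows and columns, and put $v_i=\varepsilon_{G_i\cap K_2}$. The model holds with
$$\bar w_i=\binom{m^5\mathbf 1-B_iv_i}{v_i},\qquad\delta_i=\frac12\binom0{\varepsilon_{G_i\setminus K_2}}.$$
Condition on $B$, $K_1$, $K_2$ and $\varepsilon_{K_2}$. This fixes the designs and $\bar W$. The remaining signs stay independent and uniform, because the unplanted columns of $A$ are independent and symmetric. So Assumption 1 holds. The first $m^3$ rows of $\bar W$ have all entries at least $m^5/2$ for large $m$, so they are not weak. The other $m^5$ nonzero rows have one nonzero entry each.

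A $p\times s$ matrix of independent signs has norm at most $C(\sqrt p+\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). By a union bound, with probability $1-o(1)$, every set of $4r$ columns of $A$ has norm $O(m^{5/2}\sqrt{\ln m})$ before planting. Also with probability $1-o(1)$, each block contains at most $2m^4$ planted columns. Planting then changes each block by $O(m^{5/2})$ in norm.

Hence $\|B_iv\|=o(\|v\|)$ uniformly over $i$ and $4r$-sparse $v$. All sparse eigenvalues of $X_i$ of order at most $4r$ are thus $1/4+o(1)$. This gives (5) with $s=r$, and Proposition 3 gives Assumption 2 with $\kappa=5$.

*The test.* For $j\le m^3$ put $\hat c_j=Z(m^6-\sum_i\hat w_{ji})$. Let $\hat K$ index the $m$ largest values. Declare a planting if at least $m^5$ columns of $A$ have sum at least $0.8m$ over the rows $\hat K$.

Under the null, Hoeffding's inequality and a union bound over row and column sets show that this has probability at most $m^{3m}m^{11m^5}e^{-0.32m^6}=o(1)$.

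Under the alternative, put $c_j=\sum_{l\in K_2}A_{jl}=Z(m^6-\sum_i\bar w_{ji})$. Then $c_j=m^5$ on $K_1$. With probability $1-o(1)$, $|c_j|\le m^5/4$ for all other $j$. When the estimator succeeds,
$$\|\hat c-c\|\le Z\|\hat W-\bar W\|_{2,1}=o(m^{11/2}),$$
so only $o(m)$ coordinates have error at least $m^5/4$. Hence $|\hat K\cap K_1|=m-o(m)$, and every planted column passes the test. The two error probabilities sum to at most $1/4+o(1)$, contradicting Hypothesis BPC. ∎

## References

- F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.*, 2006.
- F. Abramovich and V. Grinshtein. Estimation of a sparse group of sparse vectors. *Biometrika*, 2013.
- P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
- M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
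- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020. arXiv:2005.08099.
- C. Butucea, E. Mammen, M. Ndaoud and A. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. *Ann. Statist.*, 2023.
- T. Cai, A. Zhang and Y. Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inf. Theory*, 2022.
- L. Comminges, O. Collier, M. Ndaoud and A. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 2021.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- P. Gong, J. Ye and C. Zhang. Multi-stage multi-task feature learning. arXiv:1210.5806, 2012.
- D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.
- A. Jalali, P. Ravikumar, S. Sanghavi and C. Ruan. A dirty model for multi-task learning. *NIPS*, 2010.
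- A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. *IEEE Trans. Inf. Theory*, 2011.
- M. Kolar, J. Lafferty and L. Wasserman. Union support recovery in multi-task learning. *JMLR*, 2011.
- Z. Li, Y. Zhang and J. Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548, 2023.
- S. Liu, Z. Li, Y. Zhang and J. Yin. Exact recovery in the double sparse model: sufficient and necessary signal conditions. arXiv:2501.04551, 2025.
- K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 2011.
- M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.
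- T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.
- T. Zhang. Multi-stage convex relaxation for feature selection. *Bernoulli*, 2013.
- Y. Zhang, Z. Li, S. Liu and J. Yin. A minimax optimal approach to high-dimensional double sparse linear regression. *JMLR*, 2024. arXiv:2305.04182.
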